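\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[Jump intensity estimation with sparse sample paths]{Jump Intensity Estimation: L\'evy-Driven SDE with Sparse Sample Paths and Unknown Jump Amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
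This article concerns a linear stochastic differential equation (SDE) with Brownian and compensated Poisson noise, whose drift, diffusion and jump amplitude are unknown functions of time. Given $n$ paths, each measured with error at $r\ge2$ random times, we ask how well the intensity of the jumps can be estimated. If the amplitude is Lipschitz, the minimax squared risk has order $1/n$, even for $r=2$ and an unknown error law. If the amplitude is $\beta$-H\"older with $\beta<1$, we determine the risk for every $r$ up to a fixed power of $\log n$. For fixed $r$ it equals $n^{-1}(\log n)^{\log\log\log n/|\log(1-\beta)|+O(1)}$. The order $1/n$ is recovered at $r\asymp(\log\log n)^2$ measurements per path, and not before.
\end{abstract}

\maketitle

\section{Introduction}

SDEs with jumps describe quantities that fluctuate continuously and also receive occasional shocks (see, e.g., \cite{App}). A basic feature of such a model is the mean number of shocks per unit time. When a path is recorded at high frequency, the shocks can be counted. In longitudinal and functional data, however, a path may be measured only twice, and with error. No individual jump is then visible, and many small jumps are hard to distinguish from a few large ones. In this work we show that their frequency can nevertheless be estimated at, or very near, the parametric rate.

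\subsection{The stochastic model}
We use the model of Jha, Dhar and Panda \cite{JDP},
\begin{equation}\label{sde}
dX(t)=\mu(t)X(t)\,dt+\sigma(t)\,dW(t)+\int_{|y|\le1}\xi(t)\,\tilde\eta(dt,dy),\qquad t\in[0,1].
\end{equation}
Here,
\begin{itemize}
\item the coefficients $\mu$, $\sigma$ and $\xi$ are deterministic and unknown;
\item $W$ is a Brownian motion, and $\tilde\eta=\eta-\nu(dy)\,dt$ is a compensated Poisson random measure;
\item $X(0)$, $W$ and $\eta$ are independent, and $\lambda:=\nu(K)$ is finite, where $K=\{|y|\le1\}$.
\end{itemize}
Thus jumps arrive at rate $\lambda$, and a jump at time $t$ has size $\xi(t)$. We observe $n$ independent paths, each at $r\ge2$ random times and with additive errors.

\subsection*{A remark on the intensity $\nu(K)$}
The estimators in \cite{JDP} take the number $\nu(K)$ as an input. They are built from the mean and covariance of $X$, which depend on $(\sigma,\xi,\nu)$ only through $\sigma^2+\nu(K)\xi^2$, and these moments cannot supply $\nu(K)$. This leads to our question:
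\begin{center}
\emph{Can $\nu(K)$ be estimated from the same data, and at what rate?}
\end{center}

Previously, Mohammadi et al.\ \cite{MSP} treated this sampling scheme for SDEs without jumps. Aue et al.\ \cite{AHO} obtained minimax rates, up to logarithms, for the coefficients of a sparsely sampled linear SDE without jumps or measurement errors. For L\'evy processes with a Brownian part and a jump density in a Sobolev-type class, the rates available for the intensity at low frequency are logarithmic; see Gugushvili \cite{Gug} and, for option data, Belomestny and Reiss \cite{BR}. We know of no earlier estimator of $\nu(K)$, and no lower bound, in the setting of \cite{JDP}. No result of that paper is used below.

\subsection{Novelties and technical challenges}
Let $\cR_\beta(n,r)$ be the minimax squared risk for $\lambda$ when $\xi$ is $\beta$-H\"older. We prove that $\cR_1(n,r)\asymp1/n$ for all $r\ge2$. This covers the smoothness assumed in \cite{JDP}. For $0<\beta<1$, put
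\begin{equation}\label{kn}
\theta=\frac1{1-\beta},\qquad k_n=\frac{\log\log n}{\log\theta},\qquad
\Gamma(k,r)=\frac kr+\log\Big(1+\frac{k^2}r\Big).
\end{equation}
We prove that, for large $n$ and all $r\ge2$,
\begin{equation}\label{main}
\frac cn\Big[1+\big(c\,\Gamma(k_n,r)\big)^{k_n}\Big]\ \le\ \cR_\beta(n,r)\ \le\ \frac Cn\Big[1+\big(C\,\Gamma(k_n,r)\big)^{k_n}\Big].
\end{equation}
For fixed $r$, the risk is therefore $n^{-1+o(1)}$ however small $\beta$ is. It also exceeds $1/n$ by more than any power of $\log n$, however close $\beta$ is to one. The transition from sparse to dense sampling occurs at $r\asymp(\log\log n)^2$, whereas for mean and covariance estimation it occurs at a power of $n$ \cite{CY,ZW}.

The argument has three parts.
\begin{itemize}
\item \emph{A local Fourier identity.} We estimate time integrals of functions of the jump size, with an error proportional to the Lipschitz constant of the time weight. This combines the logarithmic derivative of a characteristic function, familiar from inference for L\'evy processes \cite{NR}, with pre-averaging \cite{JLMPV}.
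\item \emph{A correction of high order.} We combine these integrals so that the result is insensitive to the error of a pilot estimator of the amplitude. This is the principle of higher-order orthogonality \cite{WL,MSZ,BJW,JMS}.
\item \emph{A dual construction.} The lower bound matches moments, as in \cite{CL}, by a perturbation that exploits the roughness of $\xi$.
\end{itemize}

\noindent\textbf{Technical challenges.}
\begin{itemize}
\item A Taylor correction around a rough pilot has rough coefficients, and our bound for it would lose a power of $n$. Proposition \ref{track} replaces it by polynomials with Lipschitz coefficients, whose error along the pilot is doubly exponentially small in the degree. This produces $k_n$.
\item The dependence on $r$ is governed by the rare paths whose observation times cluster. This produces the logarithm in $\Gamma$.
\end{itemize}

\subsection{Organization of the Article}
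Section 2 lists the assumptions. Section 3 contains the identity and the approximation result, and Section 4 defines the estimators. Section 5 states the main results and proves the upper bounds. The intermediate estimators are analysed in Section 6, and the lower bounds are proved in Section 7.

\section{Mathematical Framework and Preliminaries}

Fix $\beta\in(0,1]$ and $L\ge3$, and let $J=[1/4,3/4]$. Positive constants $c,C$ depend only on $(\beta,L)$ and may change from line to line. We always take $n\ge n_0(\beta,L)$. We write $\Lip(a)$ for the Lipschitz constant of $a$ and $\|\cdot\|_2$ for the norm of $L^2(\PP)$, and we set $d=\lceil20/\beta\rceil$.

The following notion is a scalar version of the H\"older roughness of Hairer and Pillai \cite{HP}.

\begin{definition}
A function on $[0,1]$ is $\beta$-rough if it is $\beta$-H\"older and its oscillation on every interval $V\subset[0,1]$ is at least a fixed positive multiple of $|V|^\beta$.
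\end{definition}

\noindent\textbf{Assumptions.}

\noindent\textbf{(A1)} (Coefficients.) The functions $\mu,\sigma,\xi$ are Borel and bounded by $L$. For $s,t\in J$, we have $\xi(t)\ge1/L$ and $|\xi(t)-\xi(s)|\le L|t-s|^\beta$.

\noindent\textbf{(A2)} (Intensity.) $1/L\le\lambda\le L$.

\noindent\textbf{(A3)} (Initial value.) $\E X(0)\ge1/L$ and $\E X(0)^4\le L$.

Some lower bound on $\xi$ is necessary, since $\lambda$ has no effect when $\xi\equiv0$. A mean bounded away from zero is also required in \cite{JDP,MSP}. No smoothness is asked of $\mu$ or $\sigma$.

\subsection{The Exponential Formula}
The mean $m(t)=\E X(t)=m(0)\exp\int_0^t\mu$ is Lipschitz and lies in $[c,C]$. Put
\[
Z=X/m,\qquad g=\xi/m,\qquad v=\sigma^2/m^2 .
\]
On $J$, the function $g$ takes values in an interval $I=[g_-,g_+]\subset(0,\infty)$ and has $\beta$-H\"older constant at most $H$, where $I$ and $H\ge1$ depend only on $L$. We have $dZ=(\sigma/m)\,dW+g\,\tilde\eta(dt,K)$. Hence $Z$ has independent increments and $\sup_t\E Z(t)^4\le C$. By the L\'evy--Khintchine formula, for bounded deterministic real $w$,
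\begin{equation}\label{LK}
\E\exp\Big(\ii\int_0^1w\,dZ\Big)=\exp\int_0^1\Big[-\tfrac12w^2v+\lambda\big(e^{\ii wg}-1-\ii wg\big)\Big]dt .
\end{equation}

\subsection{Measurement Scheme}
Let $X_1,\dots,X_n$ be copies of $X$. The data are the pairs $(T_{ij},Y_{ij})$, where
\[
Y_{ij}=X_i(T_{ij})+U_{ij},\qquad i\le n,\quad j\le r .
\]
All paths, times and errors are independent. The times are not sorted; sorted data are brought to this form by a random permutation within each path.

\noindent\textbf{(A4)} The times have a common $L$-Lipschitz density $f\ge1/L$ on $[0,1]$. The errors have a common law with $\E U=0$ and $\E U^4\le L$.

\noindent\textbf{(A5)} For all $u\in\R$, $\E e^{\ii uU}$ is real and at least $e^{-Lu^2}$. If $r=2$, also $|\E e^{\ii uX(0)}|\ge e^{-Lu^2}$.

By Jensen's inequality, the condition on $U$ in (A5) holds for every Gaussian scale mixture satisfying (A4). We define
\[
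\cR_\beta(n,r)=\inf_{\widehat\lambda}\ \sup\ \E(\widehat\lambda-\lambda)^2,
\]
where the supremum is over all models satisfying (A1)--(A5). In particular, $f$ and the laws of $U$ and $X(0)$ are unknown.

\subsection{Methodology}
We shall estimate the integrals
\begin{equation}\label{Theta}
\Theta(a,h)=\lambda\int_0^1a(t)\,g(t)\,h(g(t))\,dt
\end{equation}
for Lipschitz weights $a$ supported in $J$ and very smooth $h$ with $h(0)=h'(0)=0$. The choice $h(x)=1/x$ would give $\lambda$, but it is not allowed. We therefore approximate $1/x$ by sums of products $a(t)h(x)$. The approximation needs to be accurate only near the graph of $g$.

\section{Deterministic Relations for Identification of the Intensity}

We consider one path and drop the index $i$. Put $r_0=\max\{1,\lfloor(r-1)/2\rfloor\}$, so that $r_0\ge r/4$. Fix $u\in\R$, $q\in\{1,\dots,r_0\}$ and $t_0\in J$. With a constant $c_0\le1/8$ chosen below, set
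\[
\ell=\frac{c_0}{q+|u|},\qquad J_-=[t_0-2\ell,t_0-\ell),\quad J_0=[t_0-\ell,t_0+\ell],\quad J_+=(t_0+\ell,t_0+2\ell].
\]
Let $\cE$ be the event that at least $q$ of $T_1,\dots,T_{r_0}$ lie in $J_+$ and at least $q$ of $T_{r_0+1},\dots,T_{2r_0}$ lie in $J_-$. On $\cE$, let $\mathcal I_+$ and $\mathcal I_-$ consist of the first $q$ such indices. If $r=2$, we omit the condition on $J_-$ and take $\mathcal I_-=\emptyset$. For a real Lipschitz function $a$ supported in $J_0$, define
\begin{equation}\label{SD}
S=\frac1q\sum_{j\in\mathcal I_+}\frac{Y_j}{m(T_j)}-\frac1q\sum_{j\in\mathcal I_-}\frac{Y_j}{m(T_j)},\qquad D=-\frac{a'(T_r)\,Y_r}{(mf)(T_r)},
\end{equation}
\[
A=\E\big[1_{\cE}De^{\ii uS}\big],\qquad B=\E\big[1_{\cE}e^{\ii uS}\big],\qquad
\psi_t(u)=\lambda g(t)\big(e^{\ii ug(t)}-1\big)+\ii u\,v(t).
\]

\begin{proposition}\label{ident}
Assume {\rm(A1)--(A4)}. Then
\begin{equation}\label{AB}
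A=B\int_0^1a(t)\psi_t(u)\,dt .
\end{equation}
Moreover, there are constants $u_0\in(0,1]$ and $c_1\in(0,1/8]$ such that
\begin{equation}\label{Blow}
|B|\ge\underline B_q(u):=c\,e^{-Cu^2/q}\min\Big\{1,\frac{c_1r}{q(q+|u|)}\Big\}^{2q},
\end{equation}
provided that either {\rm(A5)} holds, or $q=1$ and $|u|\le u_0$.
\end{proposition}

\begin{proof}
Given $T_1,\dots,T_{r-1}$, on $\cE$ we can write $S$ as a sum of independent terms,
\[
S=S_0+\int w\,dZ+\frac1q\sum_{j\in\mathcal I_\pm}\frac{\pm U_j}{m(T_j)} .
\]
Here $S_0=Z(t_0-\ell)$ if $r=2$, and $S_0=0$ otherwise. The function $w$ lies in $[0,1]$, equals one on $J_0$, and vanishes outside $J_-\cup J_0\cup J_+$.

\emph{Step 1: The identity.} The pair $(T_r,U_r)$ is independent of $(Z,\cE,S)$. Integrating it out replaces $D$ by $-\int a'Z\,dt=\int a\,dZ$. Apply \eqref{LK} to $uw+za$ and differentiate at $z=0$. Since $w=1$ on the support of $a$,
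\[
\E\Big[\int a\,dZ\ e^{\ii u\int w\,dZ}\Big]=\E\big[e^{\ii u\int w\,dZ}\big]\int a(t)\psi_t(u)\,dt .
\]
The last integral does not depend on the times, and \eqref{AB} follows.

\emph{Step 2: The probability of $\cE$.} A $\mathrm{Bin}(r_0,q/r_0)$ variable has integer mean $q$, and hence median $q$. By monotonicity if $r_0p\ge q$, and by thinning otherwise,
\[
\PP\big(\mathrm{Bin}(r_0,p)\ge q\big)\ge\tfrac12\min\{1,r_0p/q\}^q .
\]
As $\PP(T_1\in J_\pm)\ge\ell/L$, the probability of $\cE$ is at least a quarter of the last factor in \eqref{Blow}, with $c_1=c_0/(4L)$.

\emph{Step 3: No cancellation.} Assume (A5). The exponent in \eqref{LK}, evaluated at $uw$, has real part at least $-C-Cu^2/q$. Its imaginary part has modulus at most $C\ell|u|\le Cc_0$, and we choose $c_0$ so that this is at most one. The errors contribute a positive factor, which is at least $e^{-Cu^2/q}$. Thus the conditional characteristic function of $S-S_0$ has real part at least $ce^{-Cu^2/q}$ for all times in $\cE$. If $r=2$, then $q=1$, and the factor $\E e^{\ii uS_0}$ does not depend on the times and has modulus at least $ce^{-Cu^2}$. Averaging over the times gives \eqref{Blow}.

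Without (A5), we still have $\E[|S|\mid\cE]\le C$. Hence $|B|\ge\PP(\cE)/2$ for $|u|\le u_0$, if $u_0$ is small.
\end{proof}

We call a real function $h$ \emph{admissible} if $h(0)=h'(0)=0$ and $h(x)=\int e^{\ii ux}\pi_h(du)$ for a complex measure $\pi_h$ with $\int(1+|u|)\,d|\pi_h|<\infty$.

\begin{corollary}\label{cor}
For admissible $h$ and bounded $a$, we have $\Theta(a,h)=\iint a(t)\psi_t(u)\,dt\,\pi_h(du)$.
\end{corollary}

\begin{proof}
Indeed, $\int\psi_t\,d\pi_h=\lambda g(t)\{h(g(t))-h(0)\}+v(t)h'(0)$.
\end{proof}

The next result is the source of the rate. It approximates a smooth function along a H\"older curve by polynomials whose coefficients are Lipschitz in time.

\begin{proposition}\label{track}
Let $0<\beta<1$ and $k\ge1$. Let $\gamma$ map $J$ into a compact interval $I'$, with $\beta$-H\"older constant at most $H$. Let $F\in C^k(I')$ satisfy $|F^{(k)}|\le k!\,M$, where $M>0$. Put
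\[
\Delta_j=(30kH)^{-1/\beta}\exp(-\theta^{k-j})\quad(0\le j\le k),\qquad \Lambda=M/\Delta_k .
\]
Define polynomials $P(t,\cdot)$ of degree less than $k$ by
\begin{equation}\label{ode}
\partial_tP(t,y)=\sum_{j<k}\frac{\rho_j(t)}{\Delta_j}\,(y-\gamma(t))^j,\qquad
\rho_j(t)=R_j(t,\gamma(t)),\quad R_j=\frac1{j!}\partial_y^j(F-P),
\end{equation}
where $P(1/4,\cdot)$ is the Taylor polynomial of $F$ at $\gamma(1/4)$. Then, for $t\in J$ and $j<k$,
\[
|\rho_j(t)|\le\Lambda\Delta_j=eM\exp(-\theta^{k-j}).
\]
In particular, the coefficients $\rho_j/\Delta_j$ in \eqref{ode} are bounded by $\Lambda=eM(30kH)^{1/\beta}$.
\end{proposition}

Equation \eqref{ode} corrects each Taylor coefficient on its own time scale, in the spirit of high-gain observers \cite{KP}.

\begin{proof}
For the coefficients of $P$, \eqref{ode} is a linear differential system with continuous data. It therefore has a unique $C^1$ solution on $J$. The numbers $\Delta_j$ increase with $j$ and satisfy
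\begin{equation}\label{scales}
H\Delta_j^\beta\le\frac1{30k},\qquad 30kH\,\Delta_j^\beta\Delta_{j+1}=\Delta_j\qquad(j<k).
\end{equation}
The functions $\rho_j$ are continuous and vanish at $1/4$. Suppose that there is a first time $t_*$ at which $|\rho_j(t_*)|=\Lambda\Delta_j$ for some $j<k$, and fix this $j$.

Let $s\le t_*$, $|y-\gamma(s)|\le1/(30k)$ and $i<k$. Differentiating \eqref{ode} $i$ times in $y$ and using $\binom li\le k^{l-i}$, we obtain
\begin{equation}\label{drift}
\Big|\partial_sR_i(s,y)+\frac{\rho_i(s)}{\Delta_i}\Big|\le\Lambda\sum_{l>i}30^{-(l-i)}=\frac\Lambda{29}.
\end{equation}
In particular, $|\partial_sR_i(s,y)|\le2\Lambda$.

Let $V=[t_*-\Delta_j,t_*]\cap J$. The set $\gamma(V)$ is an interval of length at most $H\Delta_j^\beta\le1/(30k)$. Each of its points has the form $y=\gamma(s')$ with $s'\in V$. If $j+1<k$, it follows that
\[
|R_{j+1}(s,y)|\le|\rho_{j+1}(s')|+2\Lambda\Delta_j\le3\Lambda\Delta_{j+1},\qquad s\in V,\ y\in\gamma(V).
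\]
The final bound also holds if $j+1=k$, because $|R_k|\le M=\Lambda\Delta_k$.

Put $z(s)=R_j(s,\gamma(t_*))$. Since $\partial_yR_j=(j+1)R_{j+1}$, \eqref{scales} gives, for $s\in V$,
\[
|z(s)-\rho_j(s)|\le3k\Lambda\Delta_{j+1}H\Delta_j^\beta=\Lambda\Delta_j/10 .
\]
Together with \eqref{drift}, this yields $|z'+z/\Delta_j|\le\Lambda/7$ on $V$. With $s_0=\min V$, we get
\[
|z(t_*)|\le|z(s_0)|\,e^{-(t_*-s_0)/\Delta_j}+\Lambda\Delta_j/7 .
\]
If $s_0=t_*-\Delta_j$, the first term is at most $1.1e^{-1}\Lambda\Delta_j$. If $s_0=1/4$, it is at most $\Lambda\Delta_j/10$. In both cases $|\rho_j(t_*)|=|z(t_*)|<\Lambda\Delta_j$, a contradiction.
\end{proof}

\section{Estimation of the Jump Intensity}

Divide the paths into four groups of size $\lfloor n/4\rfloor$. We first describe how one group estimates $\Theta(a,h)$.

Put $f_0=f$ and $f_1=mf$. Both are Lipschitz, with values in a known interval $[c,C]$. Cut $[0,1]$ into $\lceil\sqrt n\,\rceil$ equal bins. Using the first half of the group, of size $n'$, set
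\[
\tilde f_l(t)=\frac{\lceil\sqrt n\,\rceil}{n'}\sum_iY_{i1}^{\,l}\,1\{T_{i1}\text{ lies in the bin of }t\},\qquad l=0,1 .
\]
Let $\widehat f_l$ be the projection of $\tilde f_l$ on $[c/2,2C]$. Define $\widehat S$ and $\widehat D$ by \eqref{SD}, with $m$ replaced by $\widehat m=\widehat f_1/\widehat f_0$ and $mf$ replaced by $\widehat f_1$. Let $\widehat A$ and $\widehat B$ be the averages of $1_\cE\widehat De^{\ii u\widehat S}$ and $1_\cE e^{\ii u\widehat S}$ over the second half of the group. For $a$ supported in $J_0$, we estimate $\int a(t)\psi_t(u)\,dt$ by
\begin{equation}\label{ratio}
(\widehat A/\widehat B)\,1\{|\widehat B|\ge\underline B_q(u)/2\}.
\end{equation}
We take $q=1$ if $|u|\le u_0$. Otherwise $q$ is the smallest minimizer of $(q+|u|)^5/\underline B_q(u)$ in $\{1,\dots,r_0\}$. With this $q$, put
\[
\cW(u)=\frac{(q+|u|)^5}{\underline B_q(u)},\qquad\|h\|_\cW=\int\cW\,d|\pi_h| .
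\]

A Lipschitz function $a$ supported in $J$ is split into pieces by the hat functions of an equispaced grid of $J$, with mesh in $[\ell/2,\ell]$. Let $\widehat\Psi(u,a)$ be the sum of the estimators \eqref{ratio} for the pieces. Following Corollary \ref{cor}, we define
\[
\widehat\Theta(a,h)=\operatorname{Re}\int\widehat\Psi(u,a)\,\pi_h(du).
\]

We need two kinds of test function $h$. Put $\omega_0=\min\{u_0/21,\,1/(8g_+)\}$. For $0<\omega\le\omega_0$, let
\[
s_\omega(x)=\sin(\omega x)/\omega,\qquad x_\omega(y)=\arcsin(\omega y)/\omega .
\]
For $j\ge2$, the power $s_\omega^j$ is admissible. Its measure is supported in $[-j\omega,j\omega]$ and has total variation at most $\omega^{-j}$.

\begin{lemma}\label{test}
\begin{itemize}
\item[$(i)$] Let $k\ge1$ be an integer, $\Gamma=\Gamma(k,r)$ and $\omega=\omega_0(1+\Gamma)^{-1/2}$. Then
$\|s_\omega^j\|_\cW\le C^k(1+\Gamma)^{k/2}$ for $2\le j\le k+1$.
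\item[$(ii)$] There is an entire admissible function $h_0$, depending only on $(r,\beta,L)$, such that $\|h_0\|_\cW\le C$ and $|1/z-h_0(z)|\le Ce^{-c\sqrt r}$ for all complex $z$ within distance $g_-/8$ of $I$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\cW\le C$ on $[-u_0,u_0]$, we may bound $\cW$ by trying any $q\le r_0$.

\emph{Part $(i)$.} Note that $k/r\le\Gamma\le3k$. Take $q=\lceil k/(4(1+\Gamma))\rceil$. Then $q\le\min\{r_0,k\}$ and $q(1+\Gamma)\le Ck$. For $|u|\le2k\omega$, we have $u^2/q\le16k$ and
\[
\max\Big\{1,\frac{q(q+|u|)}{c_1r}\Big\}^{2q}\le\Big(\frac3{c_1}\Big(1+\frac{k^2}r\Big)\Big)^{2q}\le e^{2q(C+\Gamma)}\le C^k .
\]
Thus $\cW(u)\le C^k$ on this range. It remains to note that $\omega^{-j}\le C^k(1+\Gamma)^{k/2}$.

\emph{Part $(ii)$.} We first show that, for a constant $C_1$,
\begin{equation}\label{Wgauss}
\cW(u)\le C(1+|u|)^{10}\exp(C_1u^2/\sqrt r).
\end{equation}
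Let $q_*=\max\{1,\lfloor\sqrt{c_1r/2}\rfloor\}$, so that $q_*\le r_0$ and $q_*\asymp\sqrt r$. Take $q=\min\{q_*,\lceil1+u^2\rceil\}$. Then $u^2/q\le1+Cu^2/\sqrt r$. If $|u|\le q$, then either $q=1$ or $q(q+|u|)\le c_1r$, so the last factor in \eqref{Blow} is at least $c$. If $|u|>q$, then $q=q_*$. Since $\min\{1,1/x\}\ge e^{-x}$, that factor is then at least
\[
\exp\big(-4q^2|u|/(c_1r)\big)\ge e^{-C|u|}\ge e^{-Cu^2/\sqrt r}.
\]
This proves \eqref{Wgauss}.

Let $\phi_0$ be smooth and even, equal to one on $[-g_-/4,g_-/4]$ and supported in $[-g_-/2,g_-/2]$. Let $\phi$ be its convolution with the $N(0,2C_1/\sqrt r)$ density. Put
\[
h_0(x)=\frac{\phi(0)-\phi(x)}x+\frac{\phi''(0)}2\sin x .
\]
Then $h_0(0)=h_0'(0)=0$. For a fixed Schwartz function $\check\phi_0$,
\[
\frac{\phi(0)-\phi(x)}x=\int\check\phi_0(u)\,e^{-C_1u^2/\sqrt r}\int_0^u\sin(sx)\,ds\,du .
\]
Hence \eqref{Wgauss} gives $\|h_0\|_\cW\le C$.

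The Gaussian tail bound gives $|1-\phi(0)|+|\phi''(0)|\le Ce^{-c\sqrt r}$. If $z$ is as in the statement and $x$ lies in the support of $\phi_0$, then $\operatorname{Re}(z-x)^2\ge g_-^2/8$. Therefore $|\phi(z)|\le Ce^{-c\sqrt r}$, and the claim follows.
\end{proof}

\subsection{The Estimators: $\widehat g(t)$ and $\widehat\lambda$}\leavevmode

\noindent\emph{Pilot estimator.} Put $\delta_n=n^{-1/20}$. Cover $J$ by at most $1/\delta_n$ subintervals of length $\delta_n$, with midpoints $t_l$. Let $\chi_l$ be the hat function of integral one on the $l$th subinterval. In each of the first three groups, compute
\[
\widehat\Theta(\chi_l,s_{\omega_0}^3)\big/\widehat\Theta(\chi_l,s_{\omega_0}^2),
\]
taken to be zero if the denominator vanishes. Project this number on $s_{\omega_0}(I)$ and apply $x_{\omega_0}$. Let $\tilde g_l$ be the median of the three results, and put
\[
\widehat g(t)=\min\Big\{g_+,\ \min_l\big(\tilde g_l+H|t-t_l|^\beta\big)\Big\}.
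\]
This function maps $J$ into $I$ and has $\beta$-H\"older constant at most $H$.

\medskip
\noindent\emph{Intensity estimator.} If $\beta<1$, put $k=\lceil k_n\rceil+d$ and take $\omega$ and $h_0$ from Lemma \ref{test}. If $\beta=1$, put $k=d=20$, $\omega=\omega_0$ and $h_0=0$. In both cases, set
\begin{equation}\label{F}
F(y)=\frac1{y^2}\Big(\frac1{x_\omega(y)}-h_0(x_\omega(y))\Big),\quad y\in I':=s_\omega(I),\qquad\gamma=s_\omega\circ\widehat g .
\end{equation}
If $\beta<1$, let $P$ solve \eqref{ode}. If $\beta=1$, let $P(t,\cdot)$ be the Taylor polynomial of $F$ of degree $19$ at $\gamma(t)$. Write $P(t,y)=\sum_{j<k}a_j(t)y^j$, and let $\chi$ be the hat function of integral one on $J$. Our estimator $\widehat\lambda$ is the projection on $[1/L,L]$ of
\begin{equation}\label{lamhat}
\widehat\Theta(\chi,h_0)+\sum_{j<k}\widehat\Theta\big(\chi a_j,\,s_\omega^{j+2}\big),
\end{equation}
where $\widehat\Theta$ is computed from the fourth group.

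\section{Main Results -- Minimax Rates for the Jump Intensity}

We begin with the intermediate estimators.

\begin{theorem}\label{inter}
Assume {\rm(A1)--(A4)}.
\begin{itemize}
\item[$(i)$] Let $a$ be Lipschitz and supported in $J$, and let $h$ be admissible with $\|h\|_\cW<\infty$. If {\rm(A5)} holds, or if $\pi_h$ is supported in $[-u_0,u_0]$, then
\[
\|\widehat\Theta(a,h)-\Theta(a,h)\|_2\le C\Lip(a)\,\|h\|_\cW\,n^{-1/2}.
\]
\item[$(ii)$] With probability at least $1-C/n$, we have $\sup_J|\widehat g-g|\le Cn^{-\beta/20}$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section 6.
\end{proof}

The answer to the question of Section 1 is as follows.

\begin{theorem}\label{thm}
Let $n\ge n_0(\beta,L)$ and $r\ge2$.
\begin{itemize}
\item[$(i)$] If $\beta=1$ and {\rm(A1)--(A4)} hold, then $\E(\widehat\lambda-\lambda)^2\le C/n$.
\item[$(ii)$] If $\beta<1$ and {\rm(A1)--(A5)} hold, then
\[
\E(\widehat\lambda-\lambda)^2\le\frac Cn\Big[1+\big(C\,\Gamma(k_n,r)\big)^{k_n}\Big].
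\]
\item[$(iii)$] For every $\beta\in(0,1]$, we have $\cR_\beta(n,r)\ge c/n$. If $\beta<1$, then also
\[
\cR_\beta(n,r)\ge\frac cn\big(c\,\Gamma(k_n,r)\big)^{k_n}.
\]
Both lower bounds hold even if it is known that $\mu=0$, $\sigma=1$, $X(0)=1$, $f=1$ and $U\sim N(0,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Part $(iii)$ is proved in Section 7.

\noindent\textbf{Proof of $(i)$ and $(ii)$.} Put $\epsilon=e^{-c\sqrt r}$ if $\beta<1$, with $c$ from Lemma \ref{test}$(ii)$, and $\epsilon=1$ if $\beta=1$.

\noindent\textbf{Step 1. Size of the coefficients.} We have $I'\subset[g_-/2,g_+]$, and $x_\omega$ is holomorphic with $|x_\omega'|\le2$ on the disc $|y|\le2g_+$. Hence $F$ is holomorphic and bounded by $C\epsilon$ within distance $g_-/16$ of $I'$. Cauchy's inequality gives $|F^{(j)}|\le j!\,C^{j+1}\epsilon$ on $I'$.

If $\beta<1$, apply Proposition \ref{track} with $M=C^{k+1}\epsilon$, and expand $P(1/4,\cdot)$ and \eqref{ode} in powers of $y$. This gives
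\begin{equation}\label{aj}
\sup_J|a_j|+\Lip(a_j)\le C^k\epsilon .
\end{equation}
If $\beta=1$, then \eqref{aj} holds because $\gamma$ is Lipschitz.

\noindent\textbf{Step 2. Approximation error.} Let $R_j=\partial_y^j(F-P)/j!$. For $j<d$ we have $|R_j(t,\gamma(t))|\le C^k/n$. Indeed, these numbers vanish if $\beta=1$, and otherwise $\theta^{k-j}\ge\theta^{k_n}=\log n$. By Step 1, also $|R_d|\le C^k$ on $J\times I'$.

Put $y(t)=s_\omega(g(t))$. On the event in Theorem \ref{inter}$(ii)$, we have $|y-\gamma|^d\le C/n$. Taylor's formula at $\gamma(t)$ then gives $|R_0(t,y(t))|\le C^k/n$. By \eqref{F}, $g\,\{h_0(g)+y^2F(y)\}=1$ on $J$. Consequently, on that event,
\[
\Big|\Theta(\chi,h_0)+\sum_{j<k}\Theta(\chi a_j,s_\omega^{j+2})-\lambda\Big|
=\lambda\Big|\int_J\chi\,g\,y^2R_0(t,y(t))\,dt\Big|\le\frac{C^k}n\le\frac C{\sqrt n}.
\]
The complementary event contributes at most $C/n$ to the risk, since $\widehat\lambda$ is bounded.

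\noindent\textbf{Step 3. Stochastic error.} Given the first three groups, the $a_j$ are deterministic, and Theorem \ref{inter}$(i)$ applies to each term of \eqref{lamhat}. If $\beta=1$, all frequencies are at most $21\omega_0\le u_0$. Thus (A5) is not needed, and $(i)$ follows.

If $\beta<1$, then \eqref{aj} and Lemma \ref{test} give
\[
n\,\E(\widehat\lambda-\lambda)^2\le C+C^k\epsilon^2\big(1+\Gamma(k,r)\big)^k\le C+\epsilon^2\big(C(1+\Gamma)\big)^{k_n},\qquad\Gamma=\Gamma(k_n,r).
\]
Here we used $k\le k_n+C$, $\Gamma(k,r)\le4\Gamma$ and $\Gamma\le3k_n$. If $r\ge C_2k_n^2$ for a large constant $C_2$, then $\Gamma\le1$ and the last term is at most one. Otherwise $\Gamma\ge\log(1+1/C_2)$, and so $1+\Gamma\le C\Gamma$. This proves $(ii)$.
\end{proof}

\begin{corollary}
Let $0<\beta<1$.
\begin{itemize}
\item[$(i)$] For fixed $r\ge2$, as $n\to\infty$,
\[
\cR_\beta(n,r)=\frac1n\,(\log n)^{\frac{\log\log\log n}{|\log(1-\beta)|}+O(1)} .
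\]
\item[$(ii)$] If $r\ge C(\log\log n)^2$, then $\cR_\beta(n,r)\asymp1/n$. If $r\le c(\log\log n)^2$, then $\cR_\beta(n,r)\ge c(\log n)/n$.
\end{itemize}
\end{corollary}

\begin{proof}
For fixed $r$, we have $\Gamma(k_n,r)\asymp k_n$, so $\log(n\cR_\beta)=k_n\log k_n+O(k_n)$. For $(ii)$, use $\log(1+k_n^2/r)\le\Gamma(k_n,r)\le2k_n^2/r$ and $\theta^{k_n}=\log n$.
\end{proof}

\begin{remark}[Discussion of Rates]
The two sides of \eqref{main} differ by at most a fixed power of $\log n$, which we do not determine. This is enough to give $\log(n\cR_\beta)\sim k_n\log\Gamma(k_n,r)$ whenever $r=o(k_n^2)$. For $r\asymp k_n^\kappa$, we obtain
\[
\log(n\cR_\beta)\sim\begin{cases}(1-\kappa)\,k_n\log k_n,&0\le\kappa<1,\\ k_n\log\log k_n,&1\le\kappa<2.\end{cases}
\]

If $\beta<1$ and (A5) is dropped, one may take $h_0=0$ and $\omega=\omega_0/k$. All frequencies then lie in $[-u_0,u_0]$, and $\|s_\omega^{j+2}\|_\cW\le(Ck)^k$. The proof above, with $\epsilon=1$, gives the risk bound $n^{-1}(Ck_n)^{2k_n}$. So the rate $n^{-1+o(1)}$ needs only fourth moments of the errors.

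The estimator uses $\beta$ and $L$, and we do not study adaptation to them. Since $k_n$ grows very slowly, the loss in \eqref{main} is an asymptotic effect.
\end{remark}

\section{Proof of Theorem \ref{inter}}

\subsection{Proof of Theorem \ref{inter} $(i)$}\leavevmode

\noindent\textbf{Step 1. The histograms.} Put $\varepsilon_1=m/\widehat m-1$ and $\varepsilon_2=f_1/\widehat f_1-1$. These functions are bounded by $C$. We claim that, for $j=1,2$ and bounded deterministic $w$,
\begin{equation}\label{plug}
\Big\|\int\varepsilon_j^2\Big\|_2\le\frac C{\sqrt n},\qquad\Big\|\int w\,\varepsilon_j\Big\|_2\le\frac{C\|w\|_\infty}{\sqrt n}.
\end{equation}
The estimator $\tilde f_l(t)$ has bias at most $C/\sqrt n$. It is an average of $n'\asymp n$ independent terms, with second moments at most $C\sqrt n$ and fourth moments at most $Cn^{3/2}$. Hence $\sup_t\E|\tilde f_l(t)-f_l(t)|^4\le C/n$. Also, $\int w\tilde f_l$ is an average of terms of variance at most $C\|w\|_\infty^2$. Thus \eqref{plug} holds with $\tilde f_l-f_l$ in place of $\varepsilon_j$.

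Now $\varepsilon_j(t)$ is a bounded function of $(\tilde f_0(t),\tilde f_1(t))$. It vanishes at $(f_0(t),f_1(t))$, and its first two derivatives are bounded within a fixed distance of that point. Therefore $|\varepsilon_j|\le C\sum_l|\tilde f_l-f_l|$. Moreover, $\varepsilon_j$ is a linear combination of the $\tilde f_l-f_l$ with bounded deterministic coefficients, up to an error $C\sum_l|\tilde f_l-f_l|^2$. This proves \eqref{plug}.

\noindent\textbf{Step 2. One window.} Let $a$ be supported in $J_0$. We have $\widehat D=(1+\varepsilon_2(T_r))D$ and $\widehat S=S+S'$, where
\[
S'=\frac1q\sum_{j\in\mathcal I_\pm}\pm\,\varepsilon_1(T_j)\frac{Y_j}{m(T_j)} .
\]
Given the histograms, $\widehat A$ has variance at most $C\Lip(a)^2/n$. To compute its conditional mean, we use
\[
\big|(1+\varepsilon_2(T_r))e^{\ii uS'}-1-\varepsilon_2(T_r)-\ii uS'\big|
\le\varepsilon_2(T_r)^2+\frac{Cu^2}q\sum_{j\in\mathcal I_\pm}\varepsilon_1(T_j)^2Y_j^2 .
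\]
Given $\cE$, the time $T_r$ and each selected time have densities at most $C/\ell$. Given all times, the $Y_j$ have bounded fourth moments. Hence the conditional mean of $\widehat A-A$ equals
\[
\int w_1\varepsilon_1+\int w_2\varepsilon_2+O\Big(\Lip(a)\frac{1+u^2}\ell\int(\varepsilon_1^2+\varepsilon_2^2)\Big),
\]
where $w_1,w_2$ are deterministic and bounded by $C\Lip(a)(1+|u|)/\ell$. The same argument applies to $\widehat B$. Since $1+|u|\le1/\ell$, \eqref{plug} yields
\[
\|\widehat A-A\|_2\le C\Lip(a)\,\ell^{-3}n^{-1/2},\qquad\|\widehat B-B\|_2\le C\ell^{-3}n^{-1/2}.
\]

By \eqref{Blow}, the estimator \eqref{ratio} differs from $A/B$ by at most
\[
\frac2{\underline B_q(u)}\Big(|\widehat A-A|+|A/B|\,|\widehat B-B|\Big).
\]
This includes the case in which the indicator vanishes, since then $|\widehat B-B|\ge\underline B_q(u)/2$. By \eqref{AB}, $|A/B|\le C\Lip(a)$. The $L^2$ error of \eqref{ratio} is therefore at most $C\Lip(a)\ell^{-3}n^{-1/2}/\underline B_q(u)$.

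\noindent\textbf{Step 3. Summation.} A function $a$ supported in $J$ has at most $C/\ell$ pieces, each with Lipschitz constant at most $C\Lip(a)/\ell$. Thus
\[
\Big\|\widehat\Psi(u,a)-\int a(t)\psi_t(u)\,dt\Big\|_2\le C\Lip(a)\,\cW(u)\,n^{-1/2}.
\]
Corollary \ref{cor} and Minkowski's inequality complete the proof. \qed

\subsection{Proof of Theorem \ref{inter} $(ii)$}
For $j=2,3$, the number $\Theta(\chi_l,s_{\omega_0}^j)$ is within $C\delta_n^\beta$ of $\lambda g(t_l)s_{\omega_0}^j(g(t_l))$, which lies in $[c,C]$. We have $\Lip(\chi_l)\le C\delta_n^{-2}$. By part $(i)$ and Chebyshev's inequality, the estimation error exceeds $\delta_n$ with probability at most $C\delta_n^{-6}/n=Cn^{-0.7}$. Outside an event of this probability, each group therefore estimates $g(t_l)$ within $C\delta_n^\beta$.

The median fails only if two independent groups fail. Hence $\max_l|\tilde g_l-g(t_l)|\le C\delta_n^\beta$, except with probability $Cn^{-1.4}/\delta_n\le C/n$. On this event, every term $\tilde g_l+H|t-t_l|^\beta$ is at least $g(t)-C\delta_n^\beta$. The term with $t_l$ nearest to $t$ is at most $g(t)+C\delta_n^\beta$. \qed

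\section{Proof of Theorem \ref{thm} $(iii)$}

We work in the submodel named in the theorem, so that $g=\xi$. We use Le Cam's two-point bound \cite[Chapter 2]{Tsy}: if the laws of the data under two models have Kullback--Leibler divergence at most $1$, or squared Hellinger distance at most $1/4$, then the minimax risk is at least a constant times the squared difference of their intensities.

First take $\xi\equiv1$, and compare the intensity $1$ with $\lambda=1+n^{-1/2}$. The divergence for one fully observed path is
\[
\tfrac12(\lambda-1)^2+(\lambda\log\lambda-\lambda+1)\le1/n .
\]
Sampling and adding errors cannot increase it. Hence $\cR_\beta(n,r)\ge c/n$. From now on, $\beta<1$.

\subsection{A perturbation of a rough amplitude}
Consider the Weierstrass function $\sum_{j\ge0}b^{-j\beta}\cos(2\pi b^jt)$, which is $\beta$-H\"older. On an interval of length $b^{-j}$, its $j$th term has oscillation $2b^{-j\beta}$. The other terms together have oscillation at most
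\[
b^{-j\beta}\sum_{l\ge1}\big(2\pi b^{-l(1-\beta)}+2b^{-l\beta}\big),
\]
which is at most $b^{-j\beta}$ for large $b$. The function is therefore $\beta$-rough. After an affine change of values, we obtain a $\beta$-rough function $\xi_0:[0,1]\to[1,2]$ with H\"older constant at most one.

Roughness allows us to remove one derivative from a time integral. We write $\|G\|_{C^j}=\max_{i\le j}\|G^{(i)}\|_\infty$.

\begin{lemma}\label{reduce}
For every bounded Borel function $b$ on $[0,1]$ and every $\Delta\in(0,1]$, there is a Borel function $\tilde b$ with $\|\tilde b\|_\infty\le C\Delta^{-\beta}\|b\|_\infty$ such that, for all $G\in C^{d+1}[1,2]$,
\[
\sup_{t\le1}\Big|\int_0^t\big[b\,G'(\xi_0)-\tilde b\,G(\xi_0)\big]ds\Big|\le C\Delta^{1-\beta}\|b\|_\infty\|G\|_{C^{d+1}} .
\]
\end{lemma}

\begin{proof}
Cut $[0,1]$ into intervals $V$ with lengths in $[\Delta/2,\Delta]$. Each $\xi_0(V)$ is an interval with length in $[c\Delta^\beta,\Delta^\beta]$. Choose $d+1$ equally spaced points spanning it, and a preimage in $V$ of each. By H\"older continuity, these preimages lie in intervals $V_0,\dots,V_d\subset V$ of length $c\Delta$ whose images are at mutual distance at least $c\Delta^\beta$.

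For $(s_0,\dots,s_d)\in\prod_lV_l$, let $\mathcal L_0,\dots,\mathcal L_d$ be the Lagrange basis for the nodes $\xi_0(s_l)$. For $x\in\xi_0(V)$ we have $|\mathcal L_l'(x)|\le C\Delta^{-\beta}$. Interpolation reproduces the Taylor polynomial of $G$ of degree $d$ at $x$, so
\[
\Big|G'(x)-\sum_l\mathcal L_l'(x)\,G(\xi_0(s_l))\Big|\le C\Delta^{d\beta}\|G\|_{C^{d+1}} .
\]
Put $x=\xi_0(s)$, multiply by $b(s)$, integrate over $s\in V$, and average uniformly over $(s_0,\dots,s_d)$. The sum becomes $\int_V\tilde b\,G(\xi_0)$, where $\tilde b$ does not depend on $G$ and $|\tilde b|\le C\Delta^{-\beta}\|b\|_\infty$.

The intervals contained in $[0,t]$ contribute an error of at most $C\Delta^{d\beta}\|b\|_\infty\|G\|_{C^{d+1}}$, and $d\beta\ge1$. The incomplete interval contributes at most $\Delta(\|b\|_\infty+\|\tilde b\|_\infty)\|G\|_{C^1}$.
\end{proof}

Let $\mathcal T_kG(x)=\sum_{j<k}(-x)^jG^{(j)}(x)/j!$ be the Taylor approximation of $G(0)$ based at $x$.

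\begin{lemma}\label{dual}
For $k\ge2$ and $\delta\in(0,1/2]$, there is a function $a$ on $[0,1]$ with $\|a\|_\infty+\Lip(a)\le\delta^{-C\theta^k}$ such that, for all $G\in C^{k+d}[1,2]$,
\[
\sup_{t\le1}\Big|\int_0^t\big[G(\xi_0)+a\,G'(\xi_0)-\mathcal T_kG(\xi_0)\big]ds\Big|\le Ck\delta\,\|G\|_{C^{k+d}} .
\]
The same bound holds for $G$ with values in a real Hilbert space.
\end{lemma}

\begin{proof}
Put $\alpha_j=(-\xi_0)^j/j!$, so that $|\alpha_j|\le2$. Start from $b_{k-1}=\alpha_{k-1}$, and write $M_j=\max\{1,\|b_j\|_\infty\}/\delta$. For $j=k-1,\dots,2$, apply Lemma \ref{reduce} to $b_j$ with $\Delta=M_j^{-\theta}$, and put $b_{j-1}=\alpha_{j-1}+\tilde b_j$.

Each step replaces $b_jG^{(j)}(\xi_0)$ by $\tilde b_jG^{(j-1)}(\xi_0)$, and changes the integral by at most $C\delta\|G\|_{C^{k+d}}$. At the end, $\mathcal T_kG(\xi_0)$ has been replaced by $G(\xi_0)+b_1G'(\xi_0)$. Since $1+\beta\theta=\theta$, we have $M_{j-1}\le CM_j^\theta$. Hence $M_1\le\delta^{-C\theta^k}$.

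Finally, extend $b_1$ by zero and put $a(t)=\Delta^{-1}\int_{t-\Delta}^tb_1$ with $\Delta=M_1^{-1/\beta}$. Then $\|a\|_\infty+\Lip(a)\le3\|b_1\|_\infty/\Delta$. By Fubini's theorem,
\[
\Big|\int_0^t(a-b_1)G'(\xi_0)\,ds\Big|\le C\Delta^\beta\|b_1\|_\infty\|G\|_{C^2}\le C\delta\|G\|_{C^2}.
\]
As $a$ does not depend on $G$, the Hilbert space case follows by pairing with unit vectors.
\end{proof}

\subsection{The effect of the observation times}
For one path, define
\[
\be_s=\big(1\{s\le T_j\}\big)_{j\le r},\qquad\Sigma=\big(T_i\wedge T_j+1\{i=j\}\big)_{i,j\le r},\qquad Q_s=\be_s^{\mathsf T}\Sigma^{-1}\be_s .
\]
A unit jump at time $s$ shifts the measurements by $\be_s$, and $\Sigma$ is the covariance of their Gaussian part.

\begin{lemma}\label{design}
If $r\le k^2$ and $\Gamma=\Gamma(k,r)$, then $\E\exp(\Gamma Q_s/4)\le e^{9k}$ for all $s\in[0,1]$.
\end{lemma}

\begin{proof}
Since $\Sigma$ dominates the identity, $Q_s\le r$. This settles the case $\Gamma\le2k/r$. Otherwise $\Gamma\le2\log(1+k^2/r)$.

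Put $\Delta=\Gamma/k$, and let $N_s$ be the number of times in $[s,s+\Delta]$. The vector $\be_s-\Delta^{-1}\int_s^{s+\Delta}\be_t\,dt$ has squared norm at most $N_s$. Also $\zeta^{\mathsf T}\Sigma\zeta=\int_0^\infty(\zeta\cdot\be_t)^2dt+|\zeta|^2$. By the Cauchy--Schwarz inequality,
\[
(\zeta\cdot\be_s)^2\le(\Delta^{-1}+N_s)\,\zeta^{\mathsf T}\Sigma\zeta,\qquad\zeta\in\R^r,
\]
that is, $Q_s\le\Delta^{-1}+N_s$. As $N_s$ is binomial with mean at most $r\Delta$,
\[
\log\E e^{\Gamma Q_s/4}\le\frac k4+\frac{r\Gamma}ke^{\Gamma/4}\le\frac k4+\frac{4r}ke^{\Gamma/2}\le\frac k4+\frac{4(r+k^2)}k\le9k.\qedhere
\]
\end{proof}

\subsection{The two hypotheses}
Let $k$ be the largest integer with $k^4\theta^k\le\log n$, and put $\Gamma=\Gamma(k,r)$. For large $n$,
\begin{equation}\label{kk}
k_n-C\log k_n\le k\le k_n,\qquad\Gamma\le\Gamma(k_n,r)\le4\Gamma .
\end{equation}
If $\Gamma<144$, the required bound follows from $\cR_\beta\ge c/n$. So assume that $\Gamma\ge144$. This forces $r\le k^2$.

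Take $a$ from Lemma \ref{dual} with $\delta=e^{-k^3}$. Then
\[
M_*:=1+\|a\|_\infty+\Lip(a)\le\exp(Ck^3\theta^k)\le n^{C/k}.
\]
For $0\le\tau\le n^{-1/3}$, consider the models
\[
\lambda_\tau=e^\tau,\qquad\xi_\tau=\xi_0+\tau a .
\]
For large $n$ we have $\tau M_*\le1/2$, so these models satisfy (A1)--(A5).

\noindent\textbf{Step 1. Reduction to a Gaussian norm.} Condition on the times of one path. Let $\varphi$ be the $N(\mathbf 1,\Sigma)$ density, and let $\|\cdot\|$ be the norm of $L^2(\R^r,dy/\varphi(y))$. The measurements have density $p_\tau=\Pi_\tau*\varphi$, where $\Pi_\tau$ is the law with characteristic function
\[
\zeta\mapsto\exp\Big(e^\tau\int_0^1\big(e^{\ii\xi_\tau(s)\zeta\cdot\be_s}-1-\ii\xi_\tau(s)\zeta\cdot\be_s\big)ds\Big).
\]
Define
\[
G_s(x)=\varphi(\cdot-x\be_s)-\varphi+x\,\be_s\cdot\nabla\varphi,\qquad
\Xi_\tau=\int_0^1\big[G_s(\xi_\tau(s))+a(s)G_s'(\xi_\tau(s))\big]ds .
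\]
The Gaussian factor allows differentiation under the Fourier inversion integral, which gives $\partial_\tau p_\tau=e^\tau\,\Pi_\tau*\Xi_\tau$. By the Cauchy--Schwarz inequality, $(\Pi_\tau*\Xi_\tau)^2\le p_\tau\cdot\big(\Pi_\tau*(\Xi_\tau^2/\varphi)\big)$. Therefore
\begin{equation}\label{fisher}
\int\frac{(\partial_\tau p_\tau)^2}{p_\tau}\,dy\le4\|\Xi_\tau\|^2 .
\end{equation}

\noindent\textbf{Step 2. Bound on $\Xi_\tau$.} For complex $z$, a Gaussian integral gives $\|\varphi(\cdot-z\be_s)\|=e^{|z|^2Q_s/2}$. Thus $G_s$ is entire, with $\|G_s(z)\|\le3e^{|z|^2Q_s/2}$. By Cauchy's inequality, for $x\in[0,3]$ and $\rho>0$,
\begin{equation}\label{cauchy}
\|G_s^{(j)}(x)\|\le3\,j!\,\rho^{-j}e^{(9+\rho^2)Q_s}.
\end{equation}
Taking $\rho=1$ and using $Q_s\le r\le k^2$, we get $\|G_s\|_{C^{k+d}[0,3]}\le e^{Ck^2}$.

The map $s\mapsto G_s$ is constant on each of at most $r+1$ intervals. Apply Lemma \ref{dual} on each of them to $\Xi_0$, and bound $\Xi_\tau-\Xi_0$ by the mean value inequality. This gives
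\begin{equation}\label{Xi}
\|\Xi_\tau\|\le\int_0^1\|\mathcal T_kG_s(\xi_0(s))\|\,ds+e^{Ck^2}\big(e^{-k^3}+\tau M_*^2\big).
\end{equation}
For large $n$, the last term is at most $e^{-k^2}\le\Gamma^{-k/2}$.

Since $G_s(0)=0$, Taylor's formula gives $\|\mathcal T_kG_s(x)\|\le2^k\sup_{[0,2]}\|G_s^{(k)}\|/k!$ for $x\in[1,2]$. Now use \eqref{cauchy} with $\rho^2=\Gamma/16\ge9$. We obtain
\[
\|\mathcal T_kG_s(\xi_0(s))\|^2\le9\,(64/\Gamma)^k\,e^{\Gamma Q_s/4}.
\]
Average over the times. By Lemma \ref{design} and \eqref{Xi}, there is a constant $C_3\ge1$ such that
\begin{equation}\label{info}
\E\|\Xi_\tau\|^2\le(C_3/\Gamma)^k,\qquad0\le\tau\le n^{-1/3}.
\end{equation}

\noindent\textbf{Step 3. Conclusion.} Put $\tau_n^2=(\Gamma/C_3)^k/(4n)$. Since $\Gamma\le3k$, we have $\tau_n\le n^{-1/3}$ for large $n$. By \eqref{fisher} and \eqref{info}, the squared Hellinger distance for one path, including its times, satisfies
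\[
\E\int\big(\sqrt{p_{\tau_n}}-\sqrt{p_0}\big)^2dy\le\tau_n\int_0^{\tau_n}\E\int\frac{(\partial_\tau p_\tau)^2}{4p_\tau}\,dy\,d\tau\le\frac1{4n}.
\]
For $n$ paths it is therefore at most $1/4$. The two intensities differ by at least $\tau_n$, so
\[
\cR_\beta(n,r)\ge\frac cn\,(\Gamma/C_3)^k .
\]
Finally, \eqref{kk} gives $\Gamma^{k_n-k}\le(3k_n)^{C\log k_n}\le2^{k_n}$ for large $n$. Hence
\[
(\Gamma/C_3)^k\ge\Big(\frac{\Gamma(k_n,r)}{8C_3}\Big)^{k_n},
\]
which completes the proof. \qed

\end{document}
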